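\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\oI}{\overline{I}}
\newcommand{\uH}{\underline{H}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\qedd}{\ \rule{1ex}{1ex}\medskip}

\title{The Rate-Distortion-Perception Tradeoff of General Information Sources against Observers of Bounded Circuit Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matsumoto determined the tradeoff among rate, distortion and perception when the observer of a reconstruction may perform any test. We determine it for finite-alphabet general sources when the observer is a Boolean circuit of size $2^{nC}$ that sees one reconstruction of length $n$. The optimal rate of deterministic codes is the smaller of Matsumoto's rate and the maximum of $C$ and an information-spectrum quantity. If the distortion can be tested by subexponential circuits, then common randomness and decoder randomness each have a sharp threshold. Below it they are worth exactly what they are worth against an unbounded observer, and above it they are as good as an unlimited supply. For stationary codings of i.i.d.\ processes with additive distortion, the deterministic rate is the median of the perfect-realism rate-distortion function, $C$, and the entropy rate. These results need no hardness assumption. Finally, for memoryless sources with additive distortion, deterministic polynomial-size codes attain the perfect-realism function below the entropy against polynomial-size observers if and only if non-uniform one-way functions exist.
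\end{abstract}

\noindent\textbf{Keywords:} perception-distortion tradeoff, rate-distortion theory, information spectrum, pseudorandomness

\section{Introduction}
A decompressed image should be close to the original, and it should also look natural. Blau and Michaeli \cite{bm18} showed that the two demands can conflict. They related naturalness to a hypothesis test, in which an observer sees one image and guesses whether it is an original or a reconstruction. If every test is available, the observer's advantage is the variational distance between the two distributions.

Matsumoto \cite{mat} brought this criterion into lossy source coding of general sources. He noticed that the decoder is then a random number generator for the source. Consequently, a deterministic code for an ergodic source needs the full entropy rate, however much distortion is allowed. Randomized codes can do better. For memoryless sources, enough common randomness attains the function of Blau and Michaeli \cite{bm19,saldi,tw}, and the required rates of common and private randomness are known \cite{saldi,wagner,hwg24}.

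The test that defeats a deterministic code, however, consists of looking up the image in the entire codebook. Neither a person nor a discriminator network can do this. It is therefore natural to ask how strong an observer must be before these converse theorems apply, and what the limits are against a weaker one. Wagner \cite{wagner} remarked that in practice a pseudorandom seed can be put into the message, whereas this does not help against an unbounded observer \cite{hwg24}. Chen et al.\ \cite{chen} showed that common randomness is unnecessary when only single-symbol distributions are constrained. The closest earlier work is that of Hamdi, Wagner and G\"und\"uz \cite{hwg25}, where a critic in the sense of algorithmic information theory inspects a batch of reconstructions. They proved that common randomness is unnecessary for subexponential batches and necessary for batches of sufficiently large exponential size.

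In this paper we keep the formulation of \cite{mat} and bound the size of the observer. The observer is any Boolean circuit with at most $2^{nC}$ gates, and it may depend on both the source and the code. Theorem \ref{thm:det} gives the optimal rate of deterministic codes for every general source on a finite alphabet. Theorem \ref{thm:rand} gives the exact value of randomness, provided that the distortion can be tested by subexponential circuits. Its main point is that an observer whose exponent exceeds the sum of the message rate and the common randomness rate is as demanding as an unbounded one when the decoder may randomize freely, no matter how complicated the source and the decoder are. Theorem \ref{thm:stat} evaluates the formulas for additive distortion and a class of stationary sources that includes irreducible aperiodic Markov chains. There the deterministic rate is
\[
 \min\{H,\ \max\{C,\ R_P(D)\}\},
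\]
where $H$ is the entropy rate and $R_P(D)$ is the perfect-realism rate with unlimited common randomness. Thus the answers of \cite{bm19} and \cite{mat} are the two ends of one curve, and between them the rate equals the exponent of the observer. Theorem \ref{thm:owf} treats polynomial-size codes and observers. Observers that see many reconstructions are not considered.

Several of our tools are borrowed. A random sample fools all small circuits by a standard counting argument, which appears in pseudorandomness \cite{gk}, in communication complexity \cite{newman}, and in the theory of adversarial networks \cite{arora}. We also use soft covering with the likelihood encoder \cite{han,cuff,song}, the finite case of Strassen's coupling theorem \cite{strassen}, and the pseudorandom generators and hashing technique of \cite{hill}. All logarithms are to the base 2.

\section{Preliminaries}
We use the notation of \cite{han}. A general source $\bX=\{X^n\}_{n=1}^\infty$ is any sequence of random variables with $X^n\in\cX^n$, where $\cX$ is finite. Reconstructions $\bY=\{Y^n\}$ also take values in $\cX^n$. With p-$\limsup$ and p-$\liminf$ denoting limits in probability, put
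\begin{align*}
 \oI(\bX;\bY)&=\textrm{p-}\limsup_{n\to\infty}\frac1n\log\frac{P_{X^nY^n}(X^n,Y^n)}{P_{X^n}(X^n)P_{Y^n}(Y^n)},\\
 \uH(\bX)&=\textrm{p-}\liminf_{n\to\infty}\frac1n\log\frac1{P_{X^n}(X^n)},\\
 \rho(S)&=\inf\Bigl\{R\Bigm|\limsup_{n\to\infty}\Pr[P_{X^n}(X^n)\le 2^{-nR}]\le S\Bigr\}.
\end{align*}
The distortion $\delta_n:\cX^n\times\cX^n\to[0,\infty)$ is arbitrary, subject to $\delta_n(x,x)=0$. We often drop the superscript $n$.

Fix a binary encoding of $\cX$. The size of a circuit is its number of two-input gates. For measures $P,Q$ on $\cX^n$, let
\[
 \sigma_s(P,Q)=\max_A|P(A)-Q(A)|,
\]
where $A$ ranges over the sets decided by circuits of size at most $s$. Write $\sigma^C=\sigma_{2^{nC}}$, and let $\sigma^\infty=\sigma$ be the variational distance. A set of $N$ sequences is decided by a circuit of size $O(nN)$. In particular, if $C>\log|\cX|$ then $\sigma^C=\sigma$ for large $n$. Throughout, $D\ge0$, $0\le S<1$, and $C>0$. The exponent $C$ is finite unless $\infty$ is written explicitly.

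\begin{definition}
For $0<C\le\infty$, a sequence $\bY$, jointly distributed with $\bX$, is $C$-admissible for $(D,S)$ if
\begin{align}
 \textrm{p-}\limsup_{n\to\infty}\tfrac1n\delta_n(X^n,Y^n)&\le D,\label{eq:D}\\
 \limsup_{n\to\infty}\sigma^C(P_{Y^n},P_{X^n})&\le S.\label{eq:S}
\end{align}
A deterministic code is a pair of maps $f_n:\cX^n\to\{1,\ldots,M_n\}$ and $g_n:\{1,\ldots,M_n\}\to\cX^n$. Let $R(D,S,C)$ be the infimum of $\limsup\frac1n\log M_n$ over sequences of such codes for which $\{g_n(f_n(X^n))\}$ is $C$-admissible.
\end{definition}

The theorem of \cite{mat} states that
\begin{equation}
 R(D,S,\infty)=\max\Bigl\{\inf_{\bY:\ (\ref{eq:D})}\oI(\bX;\bY),\ \rho(S)\Bigr\}.\label{eq:mat}
\end{equation}

Let $I_C(D,S)$ be the infimum of $\oI(\bX;\bY)$ over $C$-admissible $\bY$. Let $J_C(D,S)$ be the same infimum under the additional condition that, for some $\gamma>0$ and some maps $\varphi_n$,
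\begin{equation}
 Y^n=\varphi_n(X^n)\quad\text{whenever}\quad P_{X^n}(X^n)\ge2^{-n(C+\gamma)}.\label{eq:heavy}
\end{equation}
This condition forbids randomization on the very probable source sequences.

Two routine consequences of the diagonal argument will be used. First, Eq.~(\ref{eq:D}) holds if and only if $\Pr[\delta_n(X,Y)>nd_n]\to0$ for some $d_n\to D$. The symbol $d_n$ always denotes such a sequence. Second, for fixed $C$, the sets of attainable rates, values of $\oI$, and distortion levels are closed.

\begin{lemma}\label{lem:info}
We have $\oI(\bX;\bY)\le R$ if and only if, for every $R'>R$, there are distributions $Q_n$ on $\cX^n$ such that
\begin{equation}
 \sum_{x,y}\bigl(P_{XY}(x,y)-2^{nR'}P_X(x)Q_n(y)\bigr)_+\to0.\label{eq:info}
\end{equation}
\end{lemma}
\pf For necessity take $Q_n=P_Y$. For sufficiency, let $\varepsilon>0$ and let $B$ be the set where $P_{XY}>2^{n(R'+2\varepsilon)}P_XP_Y$. The event $Q_n(Y)>2^{n\varepsilon}P_Y(Y)$ has probability at most $2^{-n\varepsilon}$. On the rest of $B$ we have $2^{nR'}P_XQ_n\le2^{-n\varepsilon}P_{XY}$. So Eq.~(\ref{eq:info}) gives $P_{XY}(B)\to0$.\qedd

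By Lemma \ref{lem:info}, $\oI$ is unchanged if $Y$ is modified on an event of vanishing probability, and it does not increase if $X$ and $Y$ are passed through separate channels. For a mixture of two joint distributions it is at most the larger of the two values. Moreover, the output of any code with $M_n$ messages satisfies
\begin{equation}
 \oI(\bX;\bY)\le\limsup_{n\to\infty}\tfrac1n\log M_n,\label{eq:code}
\end{equation}
even if the code uses randomness independent of the source. Indeed, $P_{Y|X}\le M_nQ_n$, where $Q_n$ is the output distribution when the decoder is fed an independent uniform message.

The next lemma is the soft covering lemma of Han and Verd\'u \cite[Chapter 6]{han}; see also \cite[Section VII]{cuff}.

\begin{lemma}\label{lem:cover}
Let $\oI(\mathbf U;\mathbf V)<R$ and $N=\lceil2^{nR}\rceil$, and draw $u_1,\ldots,u_N$ independently from $P_{U^n}$. Then the expectation of $\sigma\bigl(\frac1N\sum_jP_{V^n|U^n=u_j},\,P_{V^n}\bigr)$ tends to zero.
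\end{lemma}

\begin{lemma}\label{lem:sample}
Let $C'>C$. For each $n$, let $Q_j$ be independent random measures on $\cX^n$ of total mass at most one, and let $0\le p_j\le2^{-nC'}$ with $\sum_jp_j\le1$. Then, with probability tending to one,
\[
 \sigma^C\Bigl(\sum_jp_jQ_j,\ \sum_jp_j\mathrm E[Q_j]\Bigr)\le\frac1n.
\]
\end{lemma}
\pf We have $\sum_jp_j^2\le2^{-nC'}$. By Hoeffding's inequality, a fixed set $A$ violates the bound with probability at most $2\exp(-2\cdot2^{nC'}/n^2)$. There are only $2^{O(n2^{nC})}$ circuits of size at most $2^{nC}$.\qedd

\begin{theorem}\label{thm:det}
For every general source and every distortion function as above,
\[
 R(D,S,C)=\min\bigl\{R(D,S,\infty),\ \max\{C,\ J_C(D,S)\}\bigr\}.
\]
If $C<\uH(\bX)$, then $J_C(D,S)=I_C(D,S)$.
\end{theorem}

Since $I_C\le I_\infty$ and $\rho(S)\ge\uH(\bX)$, the theorem shows in particular that $R(D,S,C)=C$ whenever $I_\infty(D,S)\le C<\uH(\bX)$.

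\medskip
\pf We begin with the converse part. Consider deterministic codes of rate $R$ with $C$-admissible output $\bY$. The variational distance is attained on the set $\{y\mid P_Y(y)>P_X(y)\}$, which has at most $M_n$ elements. If $R<C$, this set is eventually decided by a circuit of size $2^{nC}$. Then $\bY$ is $\infty$-admissible, and $R\ge R(D,S,\infty)$. If $R\ge C$, then $R\ge\max\{C,J_C\}$ by Eq.~(\ref{eq:code}), because a deterministic code satisfies Eq.~(\ref{eq:heavy}).

We turn to the direct part. Clearly $R(D,S,C)\le R(D,S,\infty)$. Let $R>\max\{C,J_C\}$, and choose a $C$-admissible $\bY$ satisfying Eq.~(\ref{eq:heavy}) with $\oI(\bX;\bY)<R$. We may decrease $\gamma$ so that $C+\gamma<R$. Put
\[
 \mathcal L=\{x\mid P_X(x)<2^{-n(C+\gamma)}\},\qquad \nu(y)=\Pr[X\in\mathcal L,\ Y=y].
\]
Draw a table $y_1,\ldots,y_N$ independently from $P_Y$, where $N=\lceil2^{nR}\rceil$. Let $W$ be a uniform index, and draw $\tilde X$ from $P_{X|Y=y_W}$. Given the table, consider
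\[
 \sigma(P_{\tilde X},P_X),\qquad \Pr[\delta_n(\tilde X,y_W)>nd_n],\qquad
 \sigma^C\bigl(\Pr[\tilde X\in\mathcal L,\ y_W=\cdot\,],\ \nu\bigr).
\]
All three tend to zero in probability. For the first this is Lemma \ref{lem:cover}. The second has mean $\Pr[\delta_n(X,Y)>nd_n]$. For the third, apply Lemma \ref{lem:sample} with $p_j=1/N$ and with $Q_j$ the mass $\Pr[X\in\mathcal L\mid Y=y_j]$ placed at $y_j$. Fix tables for which all three tend to zero. If we feed the true source into the channel $P_{W|\tilde X}$, the joint distribution of input and index changes by only $\sigma(P_{\tilde X},P_X)$. Hence the last two quantities also vanish for this stochastic encoder.

Now draw $f_n(x)$ from $P_{W|\tilde X=x}$, independently for each $x\in\mathcal L$. Apply Lemma \ref{lem:sample} with the weights $P_X(x)$, and apply Markov's inequality to the excess distortion probability. We obtain a fixed map $f_n$ on $\mathcal L$ for which the same two quantities vanish. The decoder maps the index $j$ to $y_j$. Each of the at most $2^{n(C+\gamma)}$ sequences outside $\mathcal L$ receives an index of its own and is decoded as $\varphi_n(x)$. This code has rate $R$, it satisfies Eq.~(\ref{eq:D}), and its output distribution is within $o(1)$ of $P_Y$ in $\sigma^C$. So it satisfies Eq.~(\ref{eq:S}).

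Finally, if $C+\gamma<\uH(\bX)$, then $\Pr[X\notin\mathcal L]\to0$. Setting $Y=X$ outside $\mathcal L$ enforces Eq.~(\ref{eq:heavy}) without changing admissibility or $\oI$.\qedd

\section{Codes with common and private randomness}
A randomized code has a common key, uniform on $\{1,\ldots,K_n\}$, and a private seed of the decoder, uniform on $\{1,\ldots,L_n\}$. The source, the key and the seed are independent. The encoder is a stochastic map from the source and the key to $\{1,\ldots,M_n\}$. The decoder is a function of the message, the key and the seed.

Fix $(D,S)$. We call $(R,R_c,R_d)$ \emph{$C$-achievable} if there are such codes with $C$-admissible output for which the upper limits of $\frac1n\log M_n$, $\frac1n\log K_n$ and $\frac1n\log L_n$ are at most $R$, $R_c$ and $R_d$, respectively. The rates $R_c$ and $R_d$ may be infinite. If $R_d=\infty$, any stochastic decoder can be simulated with vanishing error.

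We make the following assumption, which concerns the distortion only.
\begin{itemize}
\item[(T)] There is $s_n=2^{o(n)}$ such that every ball $\{y\mid\delta_n(x,y)\le t\}$ is decided by a circuit of size at most $s_n$.
\end{itemize}
An additive distortion $\delta_n(x,y)=\sum_i\delta(x_i,y_i)$ satisfies (T) with polynomial $s_n$, since it depends only on the joint type.

\begin{theorem}\label{thm:rand}
For every general source, under assumption (T), the following hold.
\begin{itemize}
\item[(a)] If $C\le R+R_c$, then $(R,R_c,R_d)$ is $C$-achievable if and only if $R\ge I_C(D,S)$.
\item[(b)] If $R+R_c<C\le R+R_c+R_d$, then $(R,R_c,R_d)$ is $C$-achievable if and only if $(R,R_c,\infty)$ is $\infty$-achievable.
\item[(c)] If $R+R_c+R_d<C$, then $(R,R_c,R_d)$ is $C$-achievable if and only if it is $\infty$-achievable.
\item[(d)] If $I_C(D,S)<C$, then $I_C(D,S)=I_\infty(D,S)$. In particular, for $R<C$ the condition in (a) is equivalent to $R\ge I_\infty(D,S)$.
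\end{itemize}
\end{theorem}

The support argument of Theorem \ref{thm:det} cannot prove (b) or (d), because in those cases an output that fools the observer can be at variational distance nearly one from the source. Instead we show that the output can be replaced by another one that fools every observer. The reason is that every obstruction to such a replacement is itself a small circuit.

\begin{lemma}\label{lem:match}
Let $W$ take at most $N$ values, and let $Y\in\cX^n$ be jointly distributed with $W$. For each $w$, let $A_w\subset\cX^n$ be decided by a circuit of size at most $s$. For any distribution $P$ on $\cX^n$ there is a coupling of $W$ with a variable $Y'$ of distribution $P$ such that
\[
 \Pr[Y'\notin A_W]\le\Pr[Y\notin A_W]+\sigma_{N(s+1)}(P_Y,P).
\]
\end{lemma}
\pf Call the right-hand side $\theta$. For a nonempty set $G$ of indices, the union $A_G=\bigcup_{w\in G}A_w$ is decided by a circuit of size at most $N(s+1)$. Hence
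\[
 P_W(G)\le P_Y(A_G)+\Pr[Y\notin A_W]\le P(A_G)+\theta.
\]
Consider the network in which $w$ has supply $P_W(w)$, $y$ has demand $P(y)$, and $w$ is joined to each $y\in A_w$ by an edge of infinite capacity. Its minimum cut is $\min_G\{1-P_W(G)+P(A_G)\}\ge1-\theta$. Take a maximum flow and match the remaining supply and demand arbitrarily.\qedd

\noindent\textbf{Proof of Theorem \ref{thm:rand}:}
We begin with the converse parts. The converse of (a) is Eq.~(\ref{eq:code}). In case (c) the output takes at most $M_nK_nL_n$ values, so $\sigma^C(P_Y,P_X)=\sigma(P_Y,P_X)$ for large $n$, as in Theorem \ref{thm:det}. This proves both directions of (c).

\emph{Converse of (b).} Take codes that $C$-achieve $(R,R_c,R_d)$, and let $W$ be the pair of message and key. Then $X-W-Y$ is a Markov chain. Put
\[
 e_w(y)=\Pr[\delta_n(X,y)>nd_n\mid W=w],\quad
 \varepsilon=\mathrm E[e_W(Y)],\quad \eta=\max\{\sqrt\varepsilon,1/n\}.
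\]
Here $\varepsilon$ is the excess distortion probability, so $\varepsilon$ and $\eta$ tend to zero.

For each $w$, draw $t=\lceil(n\ln|\cX|+1)/\eta^2\rceil$ samples from $P_{X|W=w}$. Let $\hat e_w(y)$ be the fraction of the samples $x$ with $\delta_n(x,y)>nd_n$. Since $2|\cX|^ne^{-2t\eta^2}<1$, Hoeffding's inequality allows us to fix the samples so that $|\hat e_w(y)-e_w(y)|\le\eta$ for all $y$. Let
\[
 A_w=\{y\mid\hat e_w(y)\le2\eta\}.
\]
As $t$ is polynomial in $n$, assumption (T) shows that $A_w$ has a circuit of size $2^{o(n)}$, uniformly in $w$. We have $e_w\le3\eta$ on $A_w$, and
\[
 \Pr[Y\notin A_W]\le\Pr[e_W(Y)>\eta]\le\varepsilon/\eta\le\eta.
\]
Because $R+R_c<C$, Lemma \ref{lem:match} gives $Y'$ with distribution $P_X$ and $\Pr[Y'\notin A_W]\le S+o(1)$.

Keep the encoder. The new decoder draws $Y'$ from $P_{Y'|W}$ and outputs it if $Y'\in A_W$. Otherwise it runs the old decoder. Its output distribution is within $S+o(1)$ of $P_X$ in variational distance, and its excess distortion probability is at most $3\eta+\varepsilon$. Thus $(R,R_c,\infty)$ is $\infty$-achievable.

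\emph{Proof of (d).} Always $I_C\le I_\infty$. Let $\bY$ be $C$-admissible, and let $\oI(\bX;\bY)<R<C$. It suffices to show $I_\infty\le R$. We cover in the reverse direction, with a table of source sequences. Draw $x_1,\ldots,x_N$ independently from $P_X$, where $N=\lceil2^{nR}\rceil$, and let $W$ be an independent uniform index. Put $A_w=\{y\mid\delta_n(x_w,y)\le nd_n\}$.

For each table, draw a variable from $P_{Y|X=x_W}$ and couple it maximally with a variable $Y^\circ$ whose distribution is exactly $P_Y$. By Lemma \ref{lem:cover}, $\Pr[Y^\circ\notin A_W]\to0$ on average over the table. For each table, Lemma \ref{lem:match} and (T) then give $Y'$ with distribution exactly $P_X$, such that $\Pr[Y'\notin A_W]\le S+o(1)$ on average. Let $Y''=Y'$ if $Y'\in A_W$, and $Y''=Y^\circ$ otherwise. Let $X'=x_W$.

Now regard the table as random. Then $X'$ has distribution $P_X$, and
\[
 \sigma(P_{Y''},P_X)\le S+o(1),\qquad \Pr[\delta_n(X',Y'')>nd_n]\to0.
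\]
Each of $Y'$ and $Y^\circ$ is independent of the table, since its distribution is the same for every table. The event $X'=x$ requires $x$ to occur in the table, which has probability at most $NP_X(x)$. Therefore
\[
 \Pr[X'=x,\ Y''=y]\le NP_X(x)\bigl(P_X(y)+P_Y(y)\bigr).
\]
By Lemma \ref{lem:info}, this $\infty$-admissible pair has $\oI\le R$, which proves (d).

\emph{Direct part of (a).} By closedness we may assume that $R>I_C$, that $R+R_c>C$, and that $R_c$ is finite. Choose a $C$-admissible $\bY$ with $\oI(\bX;\bY)<R$. Let $M_n=\lceil2^{nR}\rceil$ and $K_n=\lceil2^{nR_c}\rceil$, and draw all entries $y(m,k)$ of the decoder independently from $P_Y$.

Consider the ideal model in which $(m,k)$ is uniform and $\tilde X$ is drawn from $P_{X|Y=y(m,k)}$. By Lemma \ref{lem:cover}, applied for each $k$, the expected variational distance between the distributions of $(\tilde X,k)$ and $(X,k)$ vanishes. Hence, if the encoder is the ideal conditional distribution of $m$ given $(\tilde X,k)$, the actual and the ideal model agree up to $o(1)$ in expectation. In the ideal model the expected excess distortion probability vanishes. The output is a uniformly chosen entry among $M_nK_n$, so by Lemma \ref{lem:sample} its distribution is within $1/n$ of $P_Y$ in $\sigma^C$ with probability tending to one. Some sequence of tables has all these properties.

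\emph{Direct part of (b).} We may assume that $R_d$ is finite and $R+R_c+R_d>C$. Take codes that $\infty$-achieve $(R,R_c,\infty)$. By adding unused messages and replacing $K_n$ by a multiple, assume $M_n\ge2^{nR}$ and $K_n\ge2^{nR_c}$. For each key $k$, split the message $m$ into $\lceil M_n\Pr[m\mid k]\rceil$ copies, among which the encoder chooses uniformly. There are now at most $2M_n$ messages, and each pair $w$ of message and key has probability $P_W(w)\le1/(M_nK_n)$.

Let $L_n=\lceil2^{nR_d}\rceil$. For each $w$ and each seed $l$, draw the new output $y(w,l)$ independently from $P_{Y|W=w}$. The weights $P_W(w)/L_n$ are at most $2^{-n(R+R_c+R_d)}$. By Lemma \ref{lem:sample}, the new output distribution is within $1/n$ of the old one in $\sigma^C$ with probability tending to one. The expected excess distortion probability is unchanged. Fixing a good table completes the proof.\qedd

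\section{Stationary sources}
For small $C$, the definition of $I_C$ still refers to circuits. We now remove them for a large class of sources. A \emph{B-process} is a stationary coding of an i.i.d.\ process. Irreducible aperiodic Markov chains and functions of them are examples \cite[Chapter IV]{shields}.

We use two facts from \cite[Sections I.9 and IV.1]{shields}. First, the sequence of non-overlapping $k$-blocks of a B-process is ergodic for every $k$. Second, a B-process is almost block independent. That is, for each $\varepsilon>0$ and all large $k$, it can be coupled with a concatenation of independent copies of $X^k$ so that the limiting fraction of differing symbols is almost surely at most $\varepsilon$. (The almost sure form follows by taking an ergodic optimal joining of the two block processes.)

Write $R_P(D)=I_\infty(D,0)$. By Theorem \ref{thm:rand}(a) with $C>\log|\cX|$, this is the optimal rate when common randomness is unlimited and the variational distance must vanish.

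\begin{theorem}\label{thm:stat}
Let $\bX$ be a B-process with entropy rate $H$, and let the distortion be additive. For all $0<C\le\infty$ and $0\le S<1$ we have $I_C(D,S)=R_P(D)$, and
\[
 R(D,S,C)=\min\{H,\ \max\{C,\ R_P(D)\}\}.
\]
If the source is memoryless with distribution $P$, then
\[
 R_P(D)=\min\{I(X;Y)\mid P_X=P_Y=P,\ \mathrm E[\delta(X,Y)]\le D\}.
\]
\end{theorem}
\pf Clearly $I_C(D,S)\le R_P(D)$. Let $\bY$ be $C$-admissible, and put $R=\oI(\bX;\bY)$. Fix $k$ and $\gamma>0$. Let $T$ be the set of sequences whose empirical distribution of non-overlapping $k$-blocks is within $\gamma$ of $P_{X^k}$. This set has a polynomial-size circuit, and $P_X(T)\to1$. Hence $P_Y(T)\ge1-S-o(1)$. By the Shannon--McMillan theorem and the definition of $R$, the event
\[
 X,Y\in T,\qquad \delta_n(X,Y)\le n(D+\gamma),\qquad P_{X|Y}(X|Y)\le2^{-n(H-R-2\gamma)}
\]
has probability at least $(1-S)/2$ for large $n$. So for some $y$, at least $\frac{1-S}2\,2^{n(H-R-2\gamma)}$ pairs $(x,y)$ belong to this event.

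There are polynomially many joint types $\pi$ of $k$-blocks. Given $y$, each type accounts for at most $|\cX|^k2^{(n/k)H_\pi(X^k|Y^k)}$ sequences $x$. Thus one of the types occurring in the event has $H_\pi(X^k|Y^k)\ge k(H-R-3\gamma)$. Letting $\gamma\to0$ along a convergent subsequence of these types, we obtain a distribution $\pi$ with both marginals $P_{X^k}$ such that
\begin{equation}
 \mathrm E_\pi[\delta_k]\le kD,\qquad \tfrac1kI_\pi(X^k;Y^k)\le R+\tfrac1kH(X^k)-H.\label{eq:block}
\end{equation}
For a memoryless source, Eq.~(\ref{eq:block}) with $k=1$ shows that $I_C(D,S)$ is at least the single-letter minimum. Product couplings show that $R_P(D)$ is at most that minimum.

In general, fix $\varepsilon>0$ and take $k$ so large that $H(X^k)/k\le H+\varepsilon$ and almost block independence holds. Let $(\tilde X,\tilde Y)$ consist of independent blocks with distribution $\pi$. Use the coupling above on both sides to form a Markov chain $X-\tilde X-\tilde Y-Y^*$, in which $X$ and $Y^*$ both have exactly the source distribution. By Lemma \ref{lem:info} and the law of large numbers, $\oI(\bX;\bY^*)\le R+\varepsilon$, and the limiting distortion is at most $D+2\varepsilon\max\delta$. Letting $\varepsilon\to0$ gives $R_P(D)\le R$.

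Finally, $\uH(\bX)=\rho(S)=H$, and Eq.~(\ref{eq:mat}) gives $R(D,S,\infty)=H$. The formula for $R(D,S,C)$ now follows from Theorem \ref{thm:det}.\qedd

\begin{corollary}
Consider a memoryless source with distribution $P$ and entropy $H$, an additive distortion, $S=0$, and $R<H$. Then $(R,R_c,R_d)$ is $C$-achievable if and only if there is a Markov chain $X-V-Y$ with $P_X=P_Y=P$, $\mathrm E[\delta(X,Y)]\le D$, and
\[
 R\ge I(X;V),\quad R+R_c\ge\min\{C,I(Y;V)\},\quad R+R_c+R_d\ge\min\{C,H\}.
\]
\end{corollary}
\pf By \cite[Theorem 6]{hwg24}, for $R<H$ the $\infty$-achievable triples are those for which such a chain satisfies $R\ge I(X;V)$, $R+R_c\ge I(Y;V)$ and $R_d\ge H(Y|V)$. That theorem uses average distortion, which makes no difference here. Eq.~(\ref{eq:D}) implies the average constraint because $\delta$ is bounded, and concatenating a slowly growing number of independent blocks gives the opposite implication.

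The condition $R_d\ge H(Y|V)$ may be replaced by $R+R_c+R_d\ge H$. To see this, append $Y$ to $V$ with a suitable probability. This leaves $I(X;V)$ unchanged and raises $I(Y;V)$ to $\min\{R+R_c,H\}$. The displayed conditions now agree with each of the cases (a), (b), (c) of Theorem \ref{thm:rand}, where case (a) uses Theorem \ref{thm:stat}.\qedd

\section{Codes and observers of polynomial size}
The codes constructed so far are tables of exponential size. We now ask whether small codes can fool all small observers. Call $(R,D,S)$ \emph{efficiently achievable} if there are polynomial-size encoder and decoder circuits, with messages of at most $n(R+o(1))$ bits, such that Eq.~(\ref{eq:D}) holds and
\[
 \limsup_{n\to\infty}\sigma_{p(n)}(P_{Y^n},P_{X^n})\le S\quad\text{for every polynomial }p.
\]

One-way functions are meant in the non-uniform sense. They are computed by polynomial-size circuits, and no polynomial-size circuits invert them with non-negligible probability. We use two known results. First, one-way functions exist if there is a polynomial-size function that every polynomial-size inverter fails to invert with probability at least a fixed positive constant, for all large $n$ (Yao's amplification; see \cite[Section 2.3]{goldreich}). Second, one-way functions yield polynomial-size generators that stretch $\lceil\sqrt n\,\rceil$ bits to any polynomial length and whose outputs polynomial-size circuits cannot distinguish from uniform \cite{hill}.

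\begin{theorem}\label{thm:owf}
Assume (T) with polynomial $s_n$, and let $R<\uH(\bX)$.
\begin{itemize}
\item[(a)] Suppose that polynomial-size circuits can sample the source with vanishing variational distance. If $(R,D,S)$ is efficiently achievable by deterministic codes, then one-way functions exist.
\item[(b)] Suppose that one-way functions exist. If $(R,D,S)$ is efficiently achievable with polynomially many common random bits, then it is efficiently achievable by deterministic codes.
\item[(c)] For a memoryless source with additive distortion and $R_P(D)\le R<H$, the triple $(R,D,S)$ is efficiently achievable by deterministic codes if and only if one-way functions exist.
\end{itemize}
\end{theorem}
\pf (a) Let $\Phi$ be the composition of the sampler, the encoder and the decoder. Given a polynomial-size inverter $\Psi$, consider the observer that accepts $y$ when $\Phi(\Psi(y))=y$. It accepts at most $2^{n(R+o(1))}$ sequences, so it accepts the source with vanishing probability. It therefore accepts the reconstruction with probability at most $S+o(1)$. Hence $\Psi$ fails to invert $\Phi$ with probability at least $(1-S)/2$ for large $n$, and amplification applies.

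(b) Write the given code as $m=f(x,\omega)$ and $y=g(m,\omega)$, where $\omega$ contains all random bits. Replace $\omega$ by the generator output $G(z)$, where $z$ is uniform on $\ell=\lceil\sqrt n\,\rceil$ bits, and transmit $(z,m)$. For each fixed $x$, both the observer's decision and the event $\delta_n(x,y)>nd_n$ are computed from $\omega$ by circuits of a polynomial size that does not depend on $x$. So the rate, the distortion level and the perception level are preserved.

It remains to extract $z$ from the source. Set $z=a(x)$, where $a$ is a uniformly random affine map over the binary field. The values of $a$ are uniform and pairwise independent. Choose $R<H'<\uH(\bX)$ and let $\mathcal L=\{x\mid P_X(x)\le2^{-nH'}\}$, so that $P_X(\mathcal L)\to1$. Define
\[
 q_a(z,m)=\sum_{x\in\mathcal L}P_X(x)\,\mathbf 1\{a(x)=z\}\,\mathbf 1\{f(x,G(z))=m\}.
\]
Its mean $q(z,m)$ is the corresponding probability for an independent uniform $z$. Its variance is at most $2^{-nH'}q(z,m)$. By the Cauchy--Schwarz inequality,
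\[
 \mathrm E\sum_{z,m}|q_a(z,m)-q(z,m)|\le\sqrt{2^{\ell+n(R+o(1))-nH'}}\to0.
\]
The excess distortion probability, averaged over $a$, is also the same as for an independent $z$. Fix $a$ for which both quantities vanish. The output is a function of $(z,m)$, so its distribution has changed by $o(1)$ in variational distance.

(c) A memoryless source can be sampled as required in (a). By (b), it remains to construct an efficient randomized code. Theorem \ref{thm:rand}(a), with $C>\log|\cX|$ and $R_c=C$, gives codes of length $k$ and rate $R+o(1)$ whose variational distance vanishes as $k\to\infty$. A maximal coupling at the decoder makes the output distribution exactly $P^k$, with mean distortion at most $k(D+o(1))$.

Apply this code independently to $\lfloor n/k\rfloor$ blocks, and let the decoder draw the remaining symbols from $P$. Let $k$ grow so slowly with $n$ that all tables have polynomial size. Simulating each random choice with $n$ fair bits causes a vanishing total error. Hoeffding's inequality over the blocks gives Eq.~(\ref{eq:D}).\qedd

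\section{Examples with a mixed source and a nonstationary source}
We first return to the mixed source of \cite{mat}. With probability $1/2$ it emits fair bits, and with probability $1/2$ it emits i.i.d.\ bits with distribution $(1/4,3/4)$. The distortion is the Hamming distance, $0\le D\le1/2$, and $h$ denotes the binary entropy function. As computed in \cite{mat}, the infimum in Eq.~(\ref{eq:mat}) is $1-h(D)$. The information spectrum has mass $1/2$ at each of $h(1/4)$ and $1$, so
\[
 \rho(S)=\begin{cases}1&\text{if }0\le S<1/2,\\ h(1/4)&\text{if }1/2\le S<1.\end{cases}
\]
(These ranges of $S$ correct those in the last display of \cite{mat}.) We claim that
\begin{equation}
 R(D,S,C)=\max\bigl\{1-h(D),\ \min\{C,\rho(S)\}\bigr\}.\label{eq:ex}
\end{equation}

Since $J_C\ge1-h(D)$, Theorem \ref{thm:det} gives the lower bound. For $C\ge1$ the upper bound is Eq.~(\ref{eq:mat}). For $C<1$ it suffices to show $J_C\le\max\{C,1-h(D)\}$. Send the fair component through a binary symmetric channel with crossover probability $D$, which preserves its distribution and has information rate $1-h(D)$. If $C\ge h(1/4)$, copy the biased component unchanged. Then Eq.~(\ref{eq:heavy}) holds for $C+\gamma<1$ after a modification of vanishing probability.

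If $C<h(1/4)$, then $J_C=I_C$, and we couple each biased symbol with a symbol of the same distribution. For $D\ge3/8$ the independent coupling suffices. For $D\le3/8$, let $i(D)$ be the mutual information of the coupling with disagreement probability $D$. By the inequality of arithmetic and geometric means,
\[
 i'(D)=\log\frac{D/2}{\sqrt{(1/4-D/2)(3/4-D/2)}}\ge\log\frac D{1-D}=(1-h)'(D).
\]
Since $i(3/8)=0$, we get $i(D)\le1-h(D)$. This proves Eq.~(\ref{eq:ex}). In particular, perception costs nothing for this source as long as $C\le1-h(D)$.

The second example shows that $I_C$ cannot be replaced by $I_\infty$ for all general sources. Let $\cX=\{0,1\}^2$, $C<1$, $0<q<1/2$, and
\[
 X^n=(U,\ \phi_n(U)\oplus Z).
\]
Here $U$ consists of $n$ fair bits, $Z$ consists of $n$ Bernoulli($q$) bits, all independent, and $\phi_n$ maps $\{0,1\}^n$ to itself. Let $\delta_n$ be the Hamming distance of the second components if the first components agree, and $n$ otherwise. Put $Y^n=(U,\phi_n(U))$. Apply Lemma \ref{lem:sample} to a uniformly random $\phi_n$, with weight $2^{-n}$ for each value of $U$. It gives fixed maps $\phi_n$ for which both $P_X$ and $P_Y$ are within $1/n$ of the uniform distribution in $\sigma^C$. Hence $I_C(q,0)\le\oI(\bX;\bY)=1$.

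On the other hand, the bijection $(u,v)\mapsto(u,v\oplus\phi_n(u))$ preserves $\delta_n$, $\oI$ and $\sigma$, and it turns the source into the memoryless source $(U,Z)$. An $\infty$-admissible reconstruction reproduces $U$ with probability tending to one. So it is also admissible for the additive distortion $\Lambda\mathbf 1\{u\ne u'\}+\mathbf 1\{z\ne z'\}$, for every $\Lambda>0$. Apply Theorem \ref{thm:stat} and let $\Lambda\to\infty$. By compactness,
\[
 I_\infty(q,0)\ge1+\min I(Z_1;Z_1'\mid U_1),
\]
where $(U_1,Z_1')$ has the distribution of $(U_1,Z_1)$ and $\Pr[Z_1\ne Z_1']\le q$. The minimum is positive, because conditional independence would give $\Pr[Z_1\ne Z_1']=2q(1-q)>q$. Thus $I_C(q,0)<I_\infty(q,0)$.

\begin{thebibliography}{99}
\bibitem{bm18} Y. Blau and T. Michaeli, ``The perception-distortion tradeoff,'' Proc.\ CVPR, pp.~6228--6237, 2018.
\bibitem{mat} R. Matsumoto, ``Introducing the perception-distortion tradeoff into the rate-distortion theory of general information sources,'' IEICE Commun.\ Express, vol.~7, no.~11, pp.~427--431, 2018.
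\bibitem{bm19} Y. Blau and T. Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' Proc.\ ICML, pp.~675--685, 2019.
\bibitem{saldi} N. Saldi, T. Linder, and S. Y\"uksel, ``Output constrained lossy source coding with limited common randomness,'' IEEE Trans.\ Inf.\ Theory, vol.~61, no.~9, pp.~4984--4998, 2015.
\bibitem{tw} L. Theis and A. B. Wagner, ``A coding theorem for the rate-distortion-perception function,'' Neural Compression Workshop at ICLR, 2021.
\bibitem{wagner} A. B. Wagner, ``The rate-distortion-perception tradeoff: The role of common randomness,'' arXiv:2202.04147, 2022.
\bibitem{hwg24} Y. Hamdi, A. B. Wagner, and D. G\"und\"uz, ``The rate-distortion-perception trade-off: The role of private randomness,'' arXiv:2404.01111, 2024.
\bibitem{chen} J. Chen, L. Yu, J. Wang, W. Shi, Y. Ge, and W. Tong, ``On the rate-distortion-perception function,'' IEEE J. Sel.\ Areas Inf.\ Theory, vol.~3, no.~4, pp.~664--673, 2022.
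\bibitem{hwg25} Y. Hamdi, A. B. Wagner, and D. G\"und\"uz, ``The rate-distortion-perception trade-off with algorithmic realism,'' arXiv:2511.15255, 2025.
\bibitem{gk} O. Goldreich and H. Krawczyk, ``Sparse pseudorandom distributions,'' Random Struct.\ Algorithms, vol.~3, no.~2, pp.~163--174, 1992.
\bibitem{newman} I. Newman, ``Private vs.\ common random bits in communication complexity,'' Inf.\ Process.\ Lett., vol.~39, no.~2, pp.~67--71, 1991.
\bibitem{arora} S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang, ``Generalization and equilibrium in generative adversarial nets (GANs),'' Proc.\ ICML, pp.~224--232, 2017.
\bibitem{han} T. S. Han, \emph{Information-Spectrum Methods in Information Theory}, Springer, 2003.
\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' IEEE Trans.\ Inf.\ Theory, vol.~59, no.~11, pp.~7071--7096, 2013.
\bibitem{song} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' IEEE Trans.\ Inf.\ Theory, vol.~62, no.~4, pp.~1836--1849, 2016.
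\bibitem{strassen} V. Strassen, ``The existence of probability measures with given marginals,'' Ann.\ Math.\ Statist., vol.~36, no.~2, pp.~423--439, 1965.
\bibitem{hill} J. H\aa stad, R. Impagliazzo, L. A. Levin, and M. Luby, ``A pseudorandom generator from any one-way function,'' SIAM J. Comput., vol.~28, no.~4, pp.~1364--1396, 1999.
\bibitem{shields} P. C. Shields, \emph{The Ergodic Theory of Discrete Sample Paths}, American Mathematical Society, 1996.
\bibitem{goldreich} O. Goldreich, \emph{Foundations of Cryptography: Basic Tools}, Cambridge University Press, 2001.
\end{thebibliography}

\end{document}
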